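# Critical Points and Local Maxima of Binary Restricted Boltzmann Machines Beyond Hidden Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact log likelihood of binary restricted Boltzmann machines on arbitrary bipartite graphs, with independent real weights and biases. When every hidden degree is at most three, we describe all finite critical points and their Hessian inertia, and we prove that for generic data every finite local maximum is global. Within the same class we determine exactly which architectures have this property for all data. The obstruction is a forest of visible pairs, and deciding whether one exists is NP-complete. These results extend Ferudun's theorem for hidden degree two. The generic statement fails for a single hidden unit of degree four. We also prove a converse for large degrees: there is an absolute constant $d_0$ such that every architecture containing a hidden unit of degree at least $d_0$ has a finite spurious local maximum for a nonempty open set of full-support data. We do not compute $d_0$ or classify the intermediate degrees.

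## 1 Model and scope

An *architecture* consists of visible vertices $V=\{1,\dots,n\}$ and finitely many hidden units $j$ with neighborhoods $N_j\subseteq V$. Neighborhoods may overlap or coincide. Put $s(t)=\log(1+e^t)$ and $\sigma=s'$. The visible law of the restricted Boltzmann machine (RBM) on $\{0,1\}^n$ is

$$p_\theta(x)\propto e^{f_\theta(x)},\qquad f_\theta(x)=b\cdot x+\sum_j s\Big(c_j+\sum_{i\in N_j}w_{ij}x_i\Big).\tag{1}$$

The parameter $\theta=(b,c,w)$ ranges over all of $\mathbb R^P$, and every extremum below is taken in this space. The *data* are any probability law $\hat p$ on the cube, and

$$\ell(\theta)=\sum_x\hat p(x)\log p_\theta(x).$$

A local maximum is *spurious* if it is not global. Inertia is written $(n_+,n_-,n_0)$.

Problem 5.2 of the AIM Boltzmann Machines list [1] asks how local optima depend on the architecture and the sample size. Ferudun [4, Theorem 3.1] treated hidden degree at most two. There the inertia is explicit and no finite local maximum is spurious. The same paper gives a nonstrict saddle at degree three and a spurious maximum for parity data at degree four, and leaves local maxima at degree three undecided.

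Sections 2–4 settle degree three on every graph. Theorem 3.1 gives the critical points and their inertia. Theorem 3.3 excludes finite spurious maxima for generic data. Theorem 4.1 identifies the architectures that have them for some data. Section 5 shows that the degree bound in Theorem 3.3 is sharp. Sections 6 and 7 show that one hidden unit of sufficiently large degree forces finite spurious maxima for an open set of data, whatever other units are present.

The interaction expansion of a softplus unit is due to Younes [13] and Montúfar and Rauh [9]. From [4] we take the absorption of unary terms into the visible biases, the description of critical laws by submodels, and the cubic curve in Lemma 3.2. The singular locus for one hidden unit is known [2, Proposition 6]. Maxima on the boundaries of small models are studied in [2, 11]. Raising the likelihood with a weak hidden unit is an idea found in [8] and [4, Section 7]. For feedforward networks, bad local minima have been built by duplicating units and by prescribing residuals [3, 6, 10]. Section 7 follows that strategy, but it must accommodate an arbitrary pattern of neighborhoods. This requires the local maxima of the top interaction coefficient constructed in Section 6, whose starting configuration is modeled on the twisted states of oscillator rings [12].

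## 2 The interaction map and its singularities

For $A\subseteq V$ write $x^A=\prod_{i\in A}x_i$. At a parameter point $\theta$, the *residual* and the *scores* are

$$g=\hat p-p_\theta,\qquad g_A=\langle g,x^A\rangle=\sum_xg(x)x^A.$$

For every $\theta'$,

$$\ell(\theta')-\ell(\theta)=\langle g,f_{\theta'}-f_\theta\rangle-\mathrm{KL}(p_\theta\Vert p_{\theta'}).\tag{2}$$

The divergence has second-order term $\frac12\operatorname{Var}_\theta(f_{\theta'}-f_\theta)$. Since $p_\theta>0$, it is locally comparable to the squared distance between the nonconstant coefficient vectors of $f_\theta$ and $f_{\theta'}$.

A unit with neighborhood $N$ contributes $s(c+w\cdot x)=\sum_{A\subseteq N}J_A(c,w)x^A$, where

$$J_A=\sum_{C\subseteq A}(-1)^{|A\setminus C|}s\Big(c+\sum_{i\in C}w_i\Big)=\prod_{i\in A}w_i\int_{[0,1]^A}s^{(|A|)}\Big(c+\sum_{i\in A}u_iw_i\Big)\,du.\tag{3}$$

Let $\Phi_j$ be the part with $|A|\ge2$ for unit $j$. Then $f_\theta=\text{const}+h\cdot x+\sum_j\Phi_j$, and $(h,c,w)$ are global smooth coordinates.

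Let $\mathcal T_j$ be the image of $d\Phi_j$, and put $\varphi_j=\langle g,\Phi_j\rangle$ with $g$ held fixed. By (2), a point is critical exactly when $g$ annihilates the affine functions and every $\mathcal T_j$. The Hessian form at a critical point is

$$-\operatorname{Var}_\theta(\delta f)+\sum_jd^2\varphi_j.\tag{4}$$

Write $Z_j=\{i\in N_j:w_{ij}\ne0\}$. Call unit $j$ *fitted* if $g_A=0$ for all $A\subseteq N_j$ with $|A|\ge2$. The first lemma holds at every degree.

**Lemma 2.1.** *Suppose that $g$ annihilates the affine functions.*

*(a) If every unit is fitted, then $\theta$ is a global maximum.*

*(b) If some unfitted unit has $|Z_j|\le1$, then $\theta$ is not a global maximum.*

*Proof.* Part (a) follows from (2). For (b), the multilinear polynomial $\Pi(r)=\langle g,\prod_{i\in N_j}(1+r_ix_i)\rangle$ is nonzero and vanishes at $0$. Its values on $\{\pm\frac12\}^{N_j}$ have mean zero and do not all vanish, so $\Pi(r)>0$ at one of these points. Initially $\Phi_j=0$. Keep $h$ fixed and set $e^{w_{ij}}=1+r_i$ and $e^{c_j}=\lambda$. By (2), the likelihood changes by $\lambda\Pi(r)+O(\lambda^2)$, which is positive for small $\lambda$. $\square$

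We have $\partial J_{12}/\partial w_2=\sigma(c+w_1+w_2)-\sigma(c+w_2)$. Hence $dJ_{12}\ne0$ unless $w_1=w_2=0$, as in [4, Lemma 2.1]. For three inputs the picture is as follows.

**Lemma 2.2.** *Let $N=\{1,2,3\}$ and $t=c+w\cdot x$.*

*(a) If $Z=N$, then $d\Phi$ is an isomorphism onto the span of $x_1x_2,x_1x_3,x_2x_3,x_1x_2x_3$.*

*(b) If $Z=\{1,2\}$, then $\mathcal T$ is spanned by $x_1x_2$ and $\xi=x_3(\sigma(t)-\sigma(c))$. Within $\{w_3=0\}$, the level set of $\Phi$ is locally a smooth surface $\mathcal S$. The vector $\xi$ and its derivatives along $\mathcal S$ span*

$$\mathcal E=\operatorname{span}\{x_1x_3,\;x_2x_3,\;x_1x_2x_3\}.$$

*In particular, small motions in $\mathcal S$ move the line $\mathbb R\xi$ through an open set of lines in $\mathcal E$.*

*(c) If $Z=\{1\}$, then $\Phi=0$ and $d\Phi=\rho\,(x_1x_2\,\delta w_2+x_1x_3\,\delta w_3)$, where $\rho=\sigma(c+w_1)-\sigma(c)\neq0$.*

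*(d) If $Z=\emptyset$, then $\Phi=0$ and $d\Phi=0$.*

*Proof.* A parameter variation is an affine function $\tau$, and $d\Phi(\tau)$ is the nonaffine part of $\sigma(t)\tau$.

For (a), suppose that $\sigma(t)\tau$ is affine. Then so is $(1-\sigma(t))\tau=C_0+\sum_iC_ix_i$, and $\sigma(t)\tau=e^t(C_0+\sum_iC_ix_i)$. Put $r_i=e^{w_i}-1\ne0$. The coefficient of $x^A$ in the last product is

$$e^c\prod_{i\in A}r_i\,\Big(C_0+\sum_{i\in A}\frac{1+r_i}{r_i}C_i\Big).$$

It vanishes for the triple and for the three pairs. Subtracting these equations gives $C_1=C_2=C_3=0$ and then $C_0=0$. Thus $\tau=0$.

For (b), the description of $\mathcal T$ and the smoothness of $\mathcal S$ follow from (3) and $dJ_{12}\ne0$. Let $\mathrm{Aff}$ be the space of affine functions of $(x_1,x_2)$. As $\tau$ runs through the tangent plane of $\mathcal S$, the function $\sigma\tau$ runs through a plane $U\subset\mathrm{Aff}$. This plane does not contain $1$, because $1/\sigma=1+e^{-t}$ is not affine.

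The derivative of $\sigma$ along $\tau$ is $(1-\sigma)\sigma\tau$. So the span of $1$, $\sigma$ and these derivatives contains $(1-\sigma)\mathrm{Aff}$. It also contains $1$, which lies outside $(1-\sigma)\mathrm{Aff}$ because $1+e^t$ is not affine. The span therefore consists of all functions of $(x_1,x_2)$. Subtracting values at the origin and multiplying by $x_3$ proves (b).

Parts (c) and (d) follow from (3). $\square$

In case (b) we call vertex $3$ the *pivot* of the unit. In case (c) we call the pairs $12$ and $13$ its *arms*.

## 3 Finite critical points at hidden degree three

In this section and the next, every hidden degree is at most three. Put

$$\mathcal K=\{A:|A|\ge2,\ A\subseteq N_j\text{ for some }j\},\qquad\Gamma(\theta)=\{A:|A|\ge2,\ A\subseteq Z_j\text{ for some }j\}.$$

For $\Gamma\subseteq\mathcal K$, consider the exponential family with statistics $x_i$ ($i\in V$) and $x^A$ ($A\in\Gamma$). Let $p_\Gamma$ be its finite maximum-likelihood law, when one exists. It is the unique member of the family that matches the empirical means of these statistics, and it exists for all full-support data; see [5].

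Call $\hat p$ *generic* if, whenever $p_\Gamma$ exists,

$$\mathbb E_{\hat p}x^A\ne\mathbb E_{p_\Gamma}x^A\qquad(A\in\mathcal K\setminus\Gamma).\tag{5}$$

The moments are affine coordinates on the open simplex, and $p_\Gamma$ depends analytically on the matched moments alone. Each equality excluded by (5) therefore defines a graph of codimension one. Hence generic data form an open dense subset of full measure in the open simplex.

The inertia at a critical point is expressed through the following quantities.

* For a unit with $Z_j=\emptyset$, let $G_j$ be the symmetric matrix on $N_j$ with zero diagonal and off-diagonal entries $g_{ik}$. Let $R_+$ and $R_-$ be the total numbers of positive and negative eigenvalues of these matrices.
* Let $\mathcal U_2$ be the set of unfitted degree-three units with $|Z_j|=2$.
* For a unit in case (c) of Lemma 2.2, with arms $e_j,e_j'$, put
$$\kappa_j=g_{23}\,s''(c)+g_{123}\,\big(s''(c+w_1)-s''(c)\big).\tag{6}$$
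Let $\mathcal U_1$ be the set of such units with $\kappa_j\ne0$.

Let $\mathcal L$ be spanned by $x_1,\dots,x_n$, the monomials $x^{Z_j}$ for $j\in\mathcal U_2$, and the spaces $\mathcal T_j$ for $j\notin\mathcal U_1\cup\mathcal U_2$. Define a quadratic form in $2|\mathcal U_1|$ variables by

$$Q(u,v)=2\sum_{j\in\mathcal U_1}\kappa_ju_jv_j-\min_{L\in\mathcal L}\operatorname{Var}_\theta\Big(L+\sum_{j\in\mathcal U_1}\rho_j\big(u_jx^{e_j}+v_jx^{e_j'}\big)\Big).\tag{7}$$

**Theorem 3.1.** *Let every hidden degree be at most three, and let the data be arbitrary. A finite point $\theta$ is critical if and only if*

1. *$p_\theta=p_{\Gamma(\theta)}$;*
2. *$g_{ik}=0$ whenever $Z_j=\{i\}$ and $k\in N_j\setminus\{i\}$;*
3. *$\langle g,\xi_j\rangle=0$ whenever $|N_j|=3$ and $|Z_j|=2$.*

*At a critical point,*

$$n_+=|\mathcal U_2|+R_++n_+(Q),\qquad n_-=\dim\mathcal L+|\mathcal U_2|+R_-+n_-(Q),\tag{8}$$

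*and $n_0=P-n_+-n_-$. For generic data this becomes*

$$n_+=|\mathcal U_1|+|\mathcal U_2|+R_+,\qquad n_-=n+|\Gamma(\theta)|+|\mathcal U_1|+|\mathcal U_2|+R_-.\tag{9}$$

*Proof.* By Lemma 2.2 and the remark before it, the three conditions say that $g$ annihilates the affine functions and all the $\mathcal T_j$.

At a critical point inertia does not depend on coordinates, so we may use (4). Fitted units have $\varphi_j=0$. An unfitted unit either has $Z_j=\emptyset$, or has degree three and $|Z_j|\in\{1,2\}$.

If $Z_j=\emptyset$, then $d^2\varphi_j=s''(c_j)\,\delta w^\top G_j\,\delta w$, and these variables do not occur in $\delta f$. Such units contribute $R_+$ and $R_-$. If $Z_j=\{1\}$, then $\varphi_j=g_{23}J_{23}+g_{123}J_{123}$, and (3) gives $d^2\varphi_j=2\kappa_j\,\delta w_2\,\delta w_3$.

Now let $j\in\mathcal U_2$ have pivot $3$. Since $g_{12}=0$, we have $\varphi_j=w_3\psi+O(w_3^2)$, where $\psi(c,w_1,w_2)=\langle g,\xi\rangle$ vanishes at the point. Thus

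$$d^2\varphi_j=2\,\delta w_3\,d\psi+\text{const}\cdot(\delta w_3)^2.$$

The residual does not annihilate $\mathcal E$, so Lemma 2.2(b) shows that $d\psi$ is nonzero on $\ker dJ_{12}$. We may therefore take $dJ_{12}$ and $y_j=d\psi$ among the linear coordinates for this unit. The coordinate $y_j$ occurs in (4) only through $2y_j\,\delta w_3$. Adding linear functions of the other variables to the $y_j$ absorbs every remaining term that contains one of these pivot variations. Each $j\in\mathcal U_2$ then splits off a plane of signature $(1,1)$.

What remains is the expression (7) without the minimum, with $L$ ranging freely over $\mathcal L$. Variance is positive definite on $\mathcal L$, because all its elements vanish at $x=0$. Completing the square proves (8).

For generic data, every $A\in\mathcal K$ with $g_A=0$ belongs to $\Gamma(\theta)$. This applies to all arms and to all interaction sets of fitted units. Hence $\mathcal L$ is spanned by the $x_i$ and the $x^A$ with $A\in\Gamma(\theta)$, and it contains every arm monomial. The minimum in (7) is zero, and (9) follows. $\square$

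In particular, there are at most $2^{|\mathcal K|}$ critical visible laws. At hidden degree at most two, $\mathcal U_1$ and $\mathcal U_2$ are empty and (8) is the inertia formula of [4].

If $\theta$ is a local maximum, so is every sufficiently close point with the same visible law. We call the passage to such a point *sliding*. It leaves $g$ unchanged.

**Lemma 3.2.** *At a finite local maximum, every unfitted unit has degree three and $|Z_j|=1$. After a slide that preserves all supports, every unfitted unit lies in $\mathcal U_1$. At any local maximum with this last property:*

*(a) no arm monomial of an unfitted unit lies in $\mathcal L$;*

*(b) no two arm monomials of different unfitted units are proportional modulo $\mathcal L$.*

*Proof.* Since $n_+=0$, formula (8) gives $\mathcal U_2=\emptyset$ and $R_+=0$. Each $G_j$ has trace zero, so each $G_j$ vanishes. An unfitted unit with $Z_j=\emptyset$ would thus have degree three, zero pair scores and $g_{123}\ne0$. Slide its bias so that $s'''(c)\ne0$, and give it weights $(r,r,r)$ with $h$ fixed. By (2) and (3), the likelihood changes by $g_{123}s'''(c)r^3+O(r^4)$. This takes positive values, a contradiction.

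For an unfitted unit we now have $(g_{23},g_{123})\ne(0,0)$. So (6) is a nonzero analytic function of $(c,w_1)$, and sliding these two parameters makes it nonzero.

If (a) or (b) fails, we can make the variance term in (7) vanish with some $u_j\ne0$ and with at most one nonzero variable per unit, after naming the arms suitably. At this vector $Q=0$. Changing $v_j$ from $0$ to $r$ gives $Q=2\kappa_ju_jr+O(r^2)$. Hence $n_+(Q)>0$, contrary to (8). $\square$

**Theorem 3.3.** *If every hidden degree is at most three and the data are generic, then every finite local maximum is global, and its visible law is $p_{\mathcal K}$.*

*Proof.* For generic data every arm monomial lies in $\mathcal L$, by the last paragraph of the proof of Theorem 3.1. Lemma 3.2(a) therefore excludes unfitted units. Apply Lemma 2.1(a). $\square$

## 4 Degree-three architectures with spurious maxima

For $A\subseteq V$, let $\mu(A)$ be the number of hidden units with neighborhood exactly $A$. Let $T_0$ be a triple with $\mu(T_0)=1$. A set $X$ of visible pairs is a *blocking forest* for $T_0$ if the following hold.

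* **(B1)** $X$ contains at least two pairs from $T_0$.
* **(B2)** $\mu(e)=0$ for every $e\in X$.
* **(B3)** A triple $T\ne T_0$ contains at most two pairs of $X$ if $\mu(T)=1$, zero or two if $\mu(T)=2$, and none if $\mu(T)\ge3$.
* **(B4)** Join $e,e'\in X$ when $e\cup e'$ is a triple with $\mu=2$. The resulting graph on $X$ has no cycle.

**Theorem 4.1.** *Let every hidden degree be at most three. A finite spurious local maximum exists for some data if and only if some triple $T_0$ with $\mu(T_0)=1$ has a blocking forest. In that case the data can be chosen rational and of full support.*

*Proof.* We use one consequence of Lemma 2.2(b) in both directions. Suppose that two units on a triple $T$ have the same pivot, and let $e,e'$ be the pairs of $T$ through that pivot. In general position, their vectors $\xi$ are independent and have nonzero cubic coefficients, and the combinations without a cubic term are the multiples of

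$$x^e-\lambda_Tx^{e'},\qquad\lambda_T\ne0.\tag{10}$$

We call (10) a *link*. Motions of the two units in their surfaces $\mathcal S$ vary $\lambda_T$ over an open interval.

*Necessity.* Take a spurious local maximum. Among all local maxima with its visible law, choose one with the most nonzero weights. Slide it as in Lemma 3.2. By Lemma 2.1(a) there is an unfitted unit, on a triple $T_0$. Two units on $T_0$ would both be unfitted and would share an arm, contrary to Lemma 3.2(b). So $\mu(T_0)=1$, and likewise for every triple carrying an unfitted unit.

Maximality has two consequences. First, no unit of positive degree has $Z_j=\emptyset$, because switching on one weight leaves $\Phi_j=0$. Second, if $Z_j=\{i\}$ and $k\in N_j\setminus\{i\}$, then no other unit $j'$ satisfies

$$\emptyset\ne Z_{j'}\subseteq\{i,k\}\subseteq N_{j'}.\tag{11}$$

Indeed, a small nonzero $w_{kj}$ changes only the coefficient of $x_ix_k$. Such a unit $j'$ could cancel this change by a small motion, because its $J_{ik}$ has nonzero differential. That would be a slide which increases the support.

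Slide all units with pivots along their surfaces into general position. Consider a triple $T$ with $\mu(T)\ge2$. Its units are fitted, so their tangent spaces lie in $\mathcal L$. All three pair monomials of $T$ lie in $\mathcal L$ in each of the following cases.

* Some unit has $Z_j=T$. Use Lemma 2.2(a).
* Some unit has $Z_j=\{i\}$. It supplies the two pairs through $i$. Since (11) is excluded, another unit has support $T\setminus\{i\}$ or $T$, and supplies the third pair.
* Two units have different pivots, say $1$ and $2$ in $T=\{1,2,3\}$. They supply $x_2x_3$ and $x_1x_3$. Modulo these, their vectors $\xi$ span $x_1x_2$ and $x_1x_2x_3$.
* Three units have the same pivot. They supply the opposite pair, and their vectors $\xi$ span $\mathcal E$.

In the only other case, $\mu(T)=2$ and the two units have a common pivot. Then $\mathcal L$ contains the opposite pair monomial and a link (10). The numbers $\lambda_T$ can be varied independently. We may therefore assume that along no cycle of links does the corresponding product of factors $\lambda_T^{\pm1}$ equal $1$. Every monomial on a cycle of links then lies in $\mathcal L$.

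Let $X_0$ be the set of pairs $e\in\mathcal K$ with $x^e\notin\mathcal L$, joined as in (B4). This graph is a forest, and the monomials in one component are proportional modulo $\mathcal L$. By Lemma 3.2(a), $X_0$ contains both arms of the unit on $T_0$. Let $X$ be the union of their components. Then (B1) and (B4) hold, and so does (B3) for triples with $\mu\ge2$.

A degree-two unit is fitted and has nonempty support, so its pair monomial lies in $\mathcal L$. This gives (B2). A fitted degree-three unit likewise puts at least one of its pair monomials in $\mathcal L$. Finally, the arms of any other unfitted unit lie outside $X$ by Lemma 3.2(b). This completes (B3).

*Sufficiency.* Let $T_0=\{1,2,3\}$ and $12,13\in X$. Give the unit on $T_0$ the weights $(w_1,0,0)$, with

$$\kappa_0=s''(c+w_1)-s''(c)\ne0.$$

Let $\mathcal H$ be the set of triples $T\ne T_0$ with $\mu(T)\ge1$ that contain a pair of $X$. By (B3), each $T\in\mathcal H$ has a vertex common to all its pairs in $X$. Make that vertex the pivot of every unit on $T$, and put these units in general position. Choose the remaining parameters arbitrarily. This defines $\theta$, and we may take the exponentials of all its entries $b_i,c_j,w_{ij}$ to be rational.

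For $\theta'$ near $\theta$, let $z$ list these pivot weights together with the weights $w_2,w_3$ of the unit on $T_0$. By (B2) and (3), every contribution to a coefficient of $f_{\theta'}$ indexed by $X\cup\mathcal H$ is divisible by an entry of $z$. These coefficients thus form a vector $M(\theta')z$, with $M$ continuous. At $\theta$ the columns of $M$ are $\rho x_1x_2$, $\rho x_1x_3$ and the vectors $\xi_j$, restricted to these coordinates.

Suppose $M(\theta)z=0$. The cubic coordinates force the pivot weight to vanish when $\mu(T)=1$. When $\mu(T)=2$, they force the two columns to combine into a multiple of a link. In a forest, a nontrivial combination of links involves at least two monomials, namely those at the leaves of the subforest it uses. So $w_2w_3=0$ implies $z=0$. Hence $\ker M(\theta)$ has dimension at most one, and $w_2w_3$ has a fixed nonzero sign on its nonzero vectors.

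Set

$$\hat p=p_\theta+\varepsilon\,2^{3-n}(2x_1-1)(2x_2-1)(2x_3-1).$$

Then $g_{123}=\varepsilon$, and all other scores of order at most three vanish. By (2) and (3), for $\theta'$ near $\theta$,

$$\ell(\theta')-\ell(\theta)\le\varepsilon K(\theta')\,w_2w_3-C\,\Vert M(\theta')z\Vert^2.\tag{12}$$

Here $K$ is continuous, $K(\theta)=\kappa_0$, and $C>0$ does not depend on $\varepsilon$. Choose the sign of $\varepsilon$ so that $\varepsilon\kappa_0w_2w_3<0$ on the nonzero kernel vectors. For small rational $\varepsilon$ of this sign, $\hat p$ is positive, and the quadratic form in (12) with coefficients evaluated at $\theta$ is negative definite. It remains so at nearby $\theta'$. Thus $\theta$ is a local maximum, and it is spurious by Lemma 2.1(b). $\square$

The smallest example has three visible vertices and one hidden unit. Take the sample $000,011,101,110$ and

$$b=(-\log3,0,0),\qquad c=-\log3,\qquad w=(\log9,0,0).$$

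The visible law is uniform, all scores of order at most two vanish, and $\kappa=0$. The inertia is $(0,5,2)$. The null directions are tangent to the surface $h=0$, $w_2=w_3=0$, which consists of critical points with the uniform law. So the point is a local maximum, and Lemma 2.1(b) shows that it is spurious.

**Corollary 4.2.** *Consider architectures with hidden degrees at most three.*

*(a) Suppose that no triple has $\mu\ge2$. Then every finite local maximum is global for all data if and only if each triple with $\mu=1$ contains at least two pairs with $\mu\ge1$.*

*(b) If no triple has $\mu=1$, then every finite local maximum is global for all data.*

*(c) It is NP-complete to decide whether a given architecture has a finite spurious local maximum for some data.*

*Proof.* In (a), any two pairs of $T_0$ with $\mu=0$ form a blocking forest, and (B1) and (B2) give the converse. Part (b) is immediate.

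For (c), a blocking forest is a certificate. We reduce from 3SAT [7], assuming that each clause has three literal occurrences and no complementary ones. Put one unit on $T_0=\{1,2,3\}$ and one on the pair $23$. Every other triple named below receives two units.

For each clause, add new vertices $u,v$ and the triples $12u$ and $2uv$. Assign its three occurrences to the pairs $1u$, $2v$ and $uv$. For any two complementary occurrences, assigned to $pq$ and $p'q'$, add new vertices $r,r',z$ and the triples

$$pqr,\quad qrz,\quad p'q'r',\quad q'r'z,\quad rr'z.$$

Also put one unit on each of the pairs $pr$, $qz$, $p'r'$ and $q'z$.

A blocking forest must contain $12$ and $13$. By (B3), it contains in each clause a path from $12$ to an occurrence: either $(12,1u)$, or $(12,2u,2v)$, or $(12,2u,uv)$. If two occurrences selected in this way were complementary, then (B2) and (B3) would force the path $(pq,qr,rz,r'z,q'r',p'q')$, which closes a cycle. So the selected literals are consistent, and the formula is satisfiable.

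Conversely, select one true occurrence in each clause. Take $12$, $13$ and the paths to the selected occurrences. For each gadget attached to a selected pair $pq$, add $qr$, $rz$ and $rr'$, and symmetrically for a selected $p'q'$. No gadget is entered from both sides, so this is a blocking forest. $\square$

## 5 An open set of spurious maxima with four inputs

A local maximum is *nondegenerate* if its Hessian is negative definite. By the implicit function theorem, such a maximum persists under small $C^2$ perturbations. Being strictly below the value at another fixed point is also an open condition.

**Proposition 5.1.** *For four visible vertices and one hidden unit adjacent to all of them, a nonempty open set of full-support data has a finite spurious local maximum. Hence Theorem 3.3 does not extend to hidden degree four.*

*Proof.* For small $\eta>0$, let $\theta_\eta$ have $b=0$, $c=0$ and $w=(\eta,\eta,\eta,0)$. Write $t=c+\sum_{i\le3}w_ix_i$. On the eight-point cube $\{0,1\}^3$, choose a unit vector $\gamma_\eta$ that is orthogonal at $\theta_\eta$ to the six functions

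$$1,\quad\sigma(t),\quad\sigma'(t),\quad x_i\sigma'(t)\quad(i\le3).$$

Put $g=\gamma_\eta(x_1,x_2,x_3)(2x_4-1)/32$ and $\hat p_\eta=p_{\theta_\eta}+g$. This is a positive law, and $g$ annihilates the affine functions. The function

$$\varphi=\tfrac1{32}\langle\gamma_\eta,\;s(t+w_4)-s(t)\rangle$$

has zero gradient and zero Hessian at $\theta_\eta$. The differential $d\Phi$ is injective, by Lemma 2.2(a) and because $\partial_{w_4}\Phi$ is a nonzero multiple of $x_4$ by a nonconstant function. So (4) is negative definite.

Along a sequence $\eta\to0$, the vectors $\gamma_\eta$ converge to a unit vector. For the limiting data, the hidden unit at $\theta_0$ is unfitted and has zero weights. Lemma 2.1(b) gives a strictly better point. By continuity, that point is also better than $\theta_\eta$ for the data $\hat p_\eta$, when $\eta$ in the sequence is small. Both properties persist for data near $\hat p_\eta$. $\square$

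## 6 Local extrema of the top interaction coefficient

Write

$$J_d(c,w)=\sum_{x\in\{0,1\}^d}(-1)^{d-|x|}s(c+w\cdot x)$$

for the highest coefficient of a unit with $d$ inputs. A parity residual on these inputs sees only $J_d$, and it is invisible to every unit that misses one of them.

**Proposition 6.1.** *There is $d_1$ such that, for every $d\ge d_1$, the function $J_d$ has a nondegenerate local maximum and a nondegenerate local minimum.*

*Proof.* The substitution $(c,w_1)\mapsto(c+w_1,-w_1)$ reverses the sign of $J_d$, so one extremum suffices. We first find a maximum for a finite sum of periodic waves, and then obtain that sum as a limit of rescaled functions $J_d$.

*A periodic wave.* For $a>0$ put

$$B(t,a)=s(t+a)-2s(t)+s(t-a),\qquad W(t,a)=\sum_{k\in\mathbb Z}(-1)^kB(t+ka,a).$$

The function $B$ and its derivatives decay exponentially in $|t|$, locally uniformly in $a$. So $W$ is smooth. It is even in $t$ and satisfies $W(t+a,a)=-W(t,a)$. From $s(t)=\max(t,0)+\log(1+e^{-|t|})$ we obtain

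$$W(\vartheta a,a)=(1-2\vartheta)a-4\sum_{k\in\mathbb Z}(-1)^k\log\big(1+e^{-|\vartheta+k|a}\big)\qquad(0\le\vartheta\le1).\tag{13}$$

Differentiating the definition gives

$$W_{tt}(t,a)=-4\sum_{k\in\mathbb Z}(-1)^ks''(t+ka).\tag{14}$$

*A twisted configuration.* Let $\mathcal F$ consist of the ten pairs $\{k,k+1\}$ and the ten triples $\{k-4,k,k+4\}$ in $\mathbb Z/10$. Let $Y$ be the set of incidences $(\tau,i)$ with $i\in\tau\in\mathcal F$. Give an incidence the weight $\beta_\tau=\alpha$ if $\tau$ is a pair and $\beta_\tau=1$ if $\tau$ is a triple, where $\alpha\in(0,1)$ is chosen below. Consider

$$F(a,\vartheta)=\sum_{(\tau,i)\in Y}\beta_\tau\,W\big(a\,\vartheta(\tau,i),a\big),\tag{15}$$

where $\vartheta$ ranges over the functions on $Y$ of the form $u_\tau+v_i$.

Using representatives $0,\dots,9$, define $\vartheta_*$ by $v_i=i/5$, by $u_\tau=-(k+\frac12)/5$ for the $k$th pair, and by $u_\tau=-k/5$ for the $k$th triple. Modulo $2$, its values are $\pm\frac1{10}$ on each pair and $0,\pm\frac45$ on each triple. Each $i$ sees each of these five values once. Since $W_t$ is odd, the $\vartheta$-gradient of $F$ vanishes at $\vartheta_*$ for every $a$. Consequently the mixed derivatives in $a$ and $\vartheta$ vanish there as well.

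As $a\to\infty$, formula (14) gives

$$W_{tt}(0,a)=-1+o(1),\quad W_{tt}(a/10,a)=-(4+o(1))e^{-a/10},\quad W_{tt}(4a/5,a)=O(e^{-a/5}).$$

The incidences of the first two kinds connect all thirty vertices $\tau$ and $i$. A variation of $\vartheta$ is therefore determined linearly by its values on them. It follows that the $\vartheta$-Hessian is negative definite for large $a$, uniformly for $\alpha$ near $\frac18$.

By (13),

$$F(a,\vartheta_*)=(16\alpha-2)a-40\log2-80\alpha e^{-a/10}+O(e^{-a/5}),$$

and the same error bound holds after one or two derivatives in $a$. The equation $\partial_aF=0$ is linear in $\alpha$, with solution $\alpha=\frac18+o(1)$. For this value,

$$\partial_a^2F=-\tfrac45\alpha e^{-a/10}+O(e^{-a/5})<0.$$

Fix a large $a$ and the corresponding $\alpha$. Then (15) has a nondegenerate local maximum, at which $W_{tt}(0,a)<0$.

*Embedding in a cube.* Give $\{0,1\}^{40}$ the coordinates $y_\tau$ for $\tau\in\mathcal F$, and $y_i,y_i'$ for $i\in\mathbb Z/10$. The binary solutions of

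$$\sum_\tau y_\tau=1,\qquad\sum_iy_i=1,\qquad y_i+y_i'=\sum_{\tau\ni i}y_\tau\quad(i\in\mathbb Z/10)\tag{16}$$

correspond exactly to the incidences $(\tau,i)$, and we identify them with $Y$. Eliminating the $y_i'$ shows that the restrictions to $Y$ of affine functions are exactly the functions $u_\tau+v_i$.

A generic linear combination of the equations (16) gives an affine function $D$ whose zero set in the cube is $Y$. Let $E$ be $\sqrt{2\log(1/\alpha)}$ times the sum of the $y_\tau$ over the pairs, so that $e^{-E^2/2}=\beta_\tau$ on $Y$. Perturb $E$ slightly, as an affine function, so that the numbers $E(y)^2$ are distinct on the whole cube. The function

$$F_\infty(a,t|_Y)=\sum_{y\in Y}e^{-E(y)^2/2}\,W(t(y),a)\qquad(t\text{ affine})$$

still has a nondegenerate local maximum. For $\lambda>0$ put

$$U=\lambda D+E,\qquad\beta_y=e^{-U(y)^2/2},\qquad F_\lambda(a,t)=\sum_{y\in\{0,1\}^{40}}\beta_y\,W(t(y),a).$$

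We claim that for large $\lambda$, $F_\lambda$ has a nondegenerate local maximum in all $42$ variables $(a,t)$.

For $y\notin Y$ we have $\beta_y\to0$. For distinct $y,\tilde y\notin Y$, the difference $U(y)^2-U(\tilde y)^2$ is a nonconstant polynomial in $\lambda$. So the points outside $Y$ can be ordered in such a way that each weight is negligible compared with all earlier ones. Go through them in this order. Keep a point if it lies outside the affine hull of $Y$ and the earlier points, and call the kept points $y^{(1)},\dots,y^{(r)}$.

Put $t_k=t(y^{(k)})$ and $\beta_k=\beta_{y^{(k)}}$. Then $(t|_Y,t_1,\dots,t_r)$ are linear coordinates for $t$. If $y\ne y^{(k)}$ and $t(y)$ depends on $t_k$, then $\beta_y=o(\beta_k)$. Hence, locally in $C^1$,

$$\nabla_{(a,t|_Y)}F_\lambda\to\nabla F_\infty,\qquad\beta_k^{-1}\partial_{t_k}F_\lambda\to W_t(t_k,a).$$

The limiting system has a nondegenerate zero at the maximum of $F_\infty$ with all $t_k=0$. So $F_\lambda$ has critical points converging to it.

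At these points, rescale the $t_k$ direction by $\beta_k^{-1/2}$. A mixed Hessian entry between $t_k$ and an earlier coordinate is $O(\beta_k)$, and it tends to zero after rescaling. The rescaled Hessian thus converges to the direct sum of $\nabla^2F_\infty$ and $r$ copies of $W_{tt}(0,a)$. This proves the claim. Fix such a $\lambda$.

*Passage to $J_d$.* Write $d=q+42$. Restrict $J_d$ to the subspace on which the first $q+2$ weights have a common value $a$, and let $v$ be the other $40$ weights. By rounding, choose affine functions $m=m_q$ on the cube, with even constant term and odd linear coefficients, such that

$$\frac{2m(y)-q}{\sqrt q}\to U(y)\qquad(q\to\infty).$$

Then $m(y)\equiv|y|\pmod2$. Define $t$ by $c+v\cdot y=t(y)-(m(y)+1)a$. This is an invertible linear change from $(a,c,v)$ to $(a,t)$. Summing over the first $q+2$ inputs gives

$$(-1)^qJ_d=\sum_y\sum_{k\in\mathbb Z}(-1)^k\binom{q}{m(y)+k}B(t(y)+ka,a).\tag{17}$$

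Put $C_q=\binom q{\lfloor q/2\rfloor}$. The ratios $\binom q{m(y)+k}/C_q$ are at most $1$, and for fixed $k$ they tend to $\beta_y$ by Stirling's formula. By dominated convergence, $(-1)^qJ_d/C_q\to F_\lambda$ locally in $C^2$. For every large $q$, the restriction of $(-1)^qJ_d$ therefore has a nondegenerate local maximum, and in the coordinates $(a,t)$ these maxima converge to that of $F_\lambda$.

By symmetry in the first $q+2$ weights, this point is critical for the unrestricted function. Also by symmetry, the Hessian splits into the restricted Hessian and a scalar matrix on the variations of those weights with sum zero.

To find the sign of the scalar, apply $(\partial_{w_1}-\partial_{w_2})^2$. Only the inputs with $x_1\ne x_2$ survive. In (17), this replaces $\binom q{m(y)+k}B$ by $2\binom{q-2}{m(y)+k-1}B_{tt}$. After division by $C_q$, the result converges to

$$\tfrac12\sum_y\beta_yW_{tt}(t(y),a).$$

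This is half the second derivative of $F_\lambda$ along constant shifts of $t$, so it is negative. The full Hessian of $(-1)^qJ_d$ is thus negative definite for all large $q$. $\square$

## 7 Spurious maxima in every architecture of large degree

**Theorem 7.1.** *There is an absolute constant $d_0$ with the following property. If an architecture has a hidden unit of degree at least $d_0$, then a nonempty open set of full-support data has a finite spurious local maximum.*

*Proof.* Put $d=d_0=\max(d_1,2)+4$, and choose a set $S$ of $d$ neighbors of the given unit. Write $\chi_i=2x_i-1$ and $\chi_A=\prod_{i\in A}\chi_i$. After a linear change of its parameters, each unit contributes $s(c+w\cdot\chi)$. Let $\mathbb E$ denote the uniform average on the cube. We use residuals

$$g=\nu\,2^{-n}\sum_{A\subseteq S}\gamma_{|A|}\chi_A,\qquad\gamma_k=\beta_k\,\eta^{d-k}\binom dk^{-1}\quad(d-4\le k\le d),\tag{18}$$

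with $\gamma_k=0$ for $k<d-4$ and with $\nu,\eta>0$. They annihilate the affine functions. For $C\subseteq S$ put

$$\psi_C(c,w)=\sum_{A\subseteq C}\gamma_{|A|}\,\mathbb E\Big[\chi_A\,s\Big(c+\sum_{i\in C}w_i\chi_i\Big)\Big].$$

*A maximum of $\psi_S$ with small weights.* Substitute $w=\eta\omega$. By the integral formula for finite differences, $\eta^{-d}\psi_S$ extends smoothly to $\eta=0$, where it equals

$$\sum_k\beta_k\,s^{(k)}(c)\binom dk^{-1}\sum_{|A|=k}\ \prod_{i\in A}\omega_i.$$

Put $z=e^c$. At $\omega=(1,\dots,1)$, require the derivatives $\partial_c$, $\partial_{\omega_1}$, $\partial_{\omega_1}\partial_{\omega_2}$ and $\partial_c\partial_{\omega_1}$ of $\eta^{-d}\psi_S$ to vanish, and require $\partial_c^2$ to equal $-z^2$. These are five linear equations in the five unknowns $\beta_k$. At $\eta=0$ they read

$$\sum_k\beta_ks^{(k+1)}=\sum_k\beta_kks^{(k)}=\sum_k\beta_kk(k-1)s^{(k)}=\sum_k\beta_kks^{(k+1)}=0,\qquad\sum_k\beta_ks^{(k+2)}=-z^2.$$

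As $c\to-\infty$ we have $s^{(k)}(c)=z-2^{k-1}z^2+O(z^3)$. Divide the first three equations by $z$. Replace the last two by the second minus the fourth and the first minus the fifth, each divided by $z^2$. In terms of $\Pi(u)=\sum_k\beta_ku^k$, the system converges to

$$\Pi(1)=\Pi'(1)=\Pi''(1)=0,\qquad\Pi'(2)=0,\qquad\Pi(2)=1.$$

This system has a unique solution, a nonzero multiple of

$$u^{d-4}(u-1)^3\Big(u-2-\frac2{d+2}\Big).$$

Its five coefficients are nonzero, because the four nonzero roots are positive.

Fix $c$ so negative that the system at $\eta=0$ is nonsingular and its solution has no zero entry. For small $\eta$ the equations then have a solution $\beta_k(\eta)$, and each $\beta_k(\eta)$ has a nonzero limit as $\eta\to0$.

By symmetry, the gradient and all mixed second derivatives of $\psi_S$ vanish at $(c,\eta,\dots,\eta)$. Since $\chi_i^2=1$, we also have $\partial_{w_i}^2\psi_S=\partial_c^2\psi_S$. The Hessian at this point is therefore $-\eta^dz^2I$.

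*Proper subsets of $S$.* If $|C|<d-4$, then $\psi_C=0$. If $d-4\le|C|<d$, then $\gamma_k/\gamma_{|C|}\to0$ for $k<|C|$. Hence, locally in $C^2$,

$$\psi_C/\gamma_{|C|}\to2^{-|C|}J_{|C|}\Big(c-\sum_iw_i,\;2w\Big)\qquad(\eta\to0).$$

The sign of $\gamma_{|C|}$ is constant for small $\eta$. By Proposition 6.1, $\psi_C$ has a nondegenerate local maximum that converges to a finite point as $\eta\to0$.

*Local maximality.* For a unit $j$ put $C=N_j\cap S$. Then

$$\varphi_j=\nu\,\mathbb E\,\psi_C\Big(c+\sum_{i\in N_j\setminus S}w_i\chi_i,\;w_C\Big).$$

Call the unit *bound* if $|C|\ge d-4$. Place each bound unit at the maximum of $\psi_C$ found above, with zero weights outside $S$. The gradient of $\varphi_j$ vanishes there. Its Hessian is $\nu$ times the direct sum of $\nabla^2\psi_C$ and copies of $\partial_c^2\psi_C$, so it is negative definite.

The other units have $\varphi_j=0$. Consider the map from their parameters and the visible biases to their total contribution to $f$, modulo constants. Fix these parameters, independently of $\eta$, at a point where this map has maximal rank. By the constant rank theorem, they locally affect the visible law only through coordinates $\zeta$ on an embedded submanifold.

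This defines points $\theta_\eta$ that converge to a finite point $\theta_0$. The coefficients $\gamma_k$ also converge. Fix $\nu>0$ so small that $\hat p_\eta=p_{\theta_\eta}+g$ is positive for all small $\eta\ge0$.

For $\eta>0$, identity (2) shows that $\theta_\eta$ is critical for the data $\hat p_\eta$, with Hessian (4). Each term of (4) is nonpositive. If their sum vanishes, then the variations of all bound units vanish and $\delta f$ is constant, which forces $\delta\zeta=0$. So $\theta_\eta$ is a nondegenerate local maximum in $\zeta$ and the bound parameters. The remaining local coordinates do not affect the visible law. Hence $\theta_\eta$ is a local maximum in $\mathbb R^P$, and all nearby data have a local maximum near it.

*Nonglobality.* At $\eta=0$ the residual is a nonzero multiple of $\chi_S$. The given unit then has zero weights and is unfitted. Lemma 2.1(b) provides a finite point $\theta'$ that is strictly better than $\theta_0$ for $\hat p_0$. For a small fixed $\eta>0$, the same $\theta'$ is strictly better than $\theta_\eta$ for $\hat p_\eta$. The inequality persists for nearby data and their nearby local maxima. $\square$

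## 8 Consequences and verification

The maximum hidden degree decides the question at both ends of its range. At degree at most two, finite spurious maxima never occur [4]. At degree three they occur only for nongeneric data, and only in the architectures of Theorem 4.1. From degree $d_0$ on, they occur in every architecture for an open set of data. In particular, the architectures that have no finite spurious maximum for almost all data have uniformly bounded hidden degree.

Theorem 7.1 applies, for example, to the architecture with any positive number of hidden units on every subset of $n\ge d_0$ visible vertices. Open sets of data contain rational laws, so the maxima of Sections 5 and 7 occur for finite samples.

The proof of Proposition 6.1 uses successive limits, and we have not extracted a numerical value of $d_0$. Architectures whose maximum degree lies between $4$ and $d_0-1$ are not classified here. All statements concern finite parameters. They do not address suboptimal limits along diverging paths, the convergence of training algorithms, or the least sample size at which a given architecture has a spurious maximum. No proof relies on machine computation, and none has been checked in a proof assistant.

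## References

[1] American Institute of Mathematics, *Boltzmann Machines*, workshop problem list, 2018, Problem 5.2. http://aimpl.org/boltzmann/5/.

[2] E. Allman, H. Baños, R. Evans, S. Hoşten, K. Kubjas, D. Lemke, J. Rhodes and P. Zwiernik, *Maximum likelihood estimation of the latent class model through model boundary decomposition*. arXiv:1710.01696.

[3] T. Ding, D. Li and R. Sun, *Sub-optimal local minima exist for neural networks with almost all non-linear activations*, 2019. arXiv:1911.01413.

[4] A. Ferudun, *Critical points and local maxima of sparse binary restricted Boltzmann machines*, preprint, October 5, 2026.

[5] S. E. Fienberg and A. Rinaldo, Maximum likelihood estimation in log-linear models, *Annals of Statistics* **40** (2012), 996–1023.

[6] K. Fukumizu and S. Amari, Local minima and plateaus in hierarchical structures of multilayer perceptrons, *Neural Networks* **13** (2000), 317–327.

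[7] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[8] N. Le Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, *Neural Computation* **20** (2008), 1631–1649.

[9] G. Montúfar and J. Rauh, Hierarchical models as marginals of hierarchical models, *International Journal of Approximate Reasoning* **88** (2017), 531–546.

[10] H. Petzka and C. Sminchisescu, *Non-attracting regions of local minima in deep and wide neural networks*. arXiv:1812.06486.

[11] A. Seigal and G. Montúfar, Mixtures and products in two graphical models, *Journal of Algebraic Statistics* **9** (2018), 1–20.

[12] D. A. Wiley, S. H. Strogatz and M. Girvan, The size of the sync basin, *Chaos* **16** (2006), 015103.

[13] L. Younes, Synchronous Boltzmann machines can be universal approximators, *Applied Mathematics Letters* **9** (1996), 109–113.
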